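# Exact Learning Curves of Q-Learning: Value Error, Return and Overestimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theories predict the learning curve of temporal difference learning for a fixed policy. We derive and prove such a theory for an agent that also improves its policy and collects its own data. The agent runs online Q-learning with infinite-dimensional features and an averaged target network, in a Markov decision process with a bounded transition density. The features need not be Gaussian or Bellman complete, and the discount factor is any number below one. We show that the error is asymptotically the sum of a locally Gaussian field and a deterministic function that solves a Gaussian-smoothed Bellman recursion. This gives the value error of a single run, including the leading constant. Under further regularity we obtain the learning curve of the return, which for place cell features is an explicit integral over the decision boundary. When several actions are optimal, overestimation enters at leading order. We compute it, and we identify which optimal policy Q-learning selects.

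## 1 Introduction

A reinforcement learning (RL) agent estimates values, acts on its estimates, and learns from the data that its actions produce. With function approximation, the theory of this loop consists mainly of stability conditions and error bounds. These do not predict the curves that are measured in practice.

Bordelon, Masset, Kuo and Pehlevan [1] proposed to compute such curves by mean field theory. They treated temporal difference (TD) evaluation of a fixed policy under a Gaussian equivalence ansatz, and left open a theory that joins policy evaluation to policy learning. There are two obstacles. The maximum over actions turns zero-mean errors into systematic ones, so the equations for the first two moments no longer close. In addition, the data distribution moves with the estimate.

We overcome both obstacles for Q-learning with fixed features. Our contributions are the following.

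- We prove a closed set of deterministic equations for the error of Q-learning with self-generated data, started from zero and without projection or clipping (§3).
- We compute the learning curve of the return of the greedy policy (§4).
- We compute the overestimation caused by tied actions. It solves a second Bellman equation, in which noise plays the role of reward, and this equation selects the learned policy (§5).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

States $s$ lie in a standard Borel space, actions $a$ lie in a finite set $\mathcal A$, and $x=(s,a)$. Given the past, the bounded reward $r$ and the next state $s'$ have a joint law that depends only on $x$. We write $P(ds'|x)$ for the law of $s'$ and $Pg(x)=\int g\,dP(\cdot|x)$. For a discount $\gamma\in[0,1)$, let $Q^*$ be the optimal action-value function and $V^*=\max_aQ^*$. The one-step noise and its variance are
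$$\xi=r+\gamma V^*(s')-Q^*(x),\qquad \sigma^2(x)=\mathbb E[\xi^2|x].$$

The agent is linear in features $\psi(x)\in\ell^2$ with $|\psi(x)|\le1$. Put $k_x=\psi(x)\cdot\psi(\cdot)$. The agent keeps an online function $Q_j$ and a target network $\bar Q_j$, both initially zero. At step $j$ it collects $B$ independent episodes of length $T$ from a fixed start distribution, following a behavior policy $\pi_{\bar Q_{j-1}}$. It then sets
$$
\begin{aligned}
Q_j&=Q_{j-1}+\frac{\eta}{BT}\sum_{(x,r,s')}\Big[r+\gamma\max_{a'}\bar Q_{j-1}(s',a')-Q_{j-1}(x)\Big]k_x,\\
\bar Q_j&=(1-\beta_j)\bar Q_{j-1}+\beta_jQ_j,\qquad \beta_j=\frac{c}{j+c-1}.
\end{aligned}\tag{1}
$$
Here $c\ge\max\{2,1/(1-\gamma)\}$ is fixed, and the averaging rule is that of [2]. The outputs are $\bar Q_n$ and its greedy policy $\hat\pi_n$.

Write $|f|_*(s)=\max_a|f(s,a)|$. We allow any behavior rule with
$$\pi_f(a|s)\ge\pi_{\min}>0,\qquad |\pi_f(a|s)-\pi_g(a|s)|\le C|f-g|_*(s).$$
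Examples are a softmax policy mixed with uniform exploration, and a fixed exploratory policy. Let $\mu_f$ be the law of $x$ at a uniformly chosen time of an episode under $\pi_f$. Put $\mu=\mu_{Q^*}$, let $\nu$ be its state marginal, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

**Assumption 1 (transitions).** $P(ds'|x)=p(x,s')\,\nu(ds')$ with $p$ bounded.

Define $Kf=\int f(x)k_x\,d\mu(x)$. We say that $f$ has *order $b$* if $\|(I+tK)^{-1}f\|^2\le Ct^{-b}$ for all $t\ge1$.

**Assumption 2 (features).** $K$ is injective on $L^2(\mu)$, with orthonormal eigenfunctions $\phi_i(x)=\langle k_x,\phi_i\rangle/\lambda_i$. The function $Q^*$ has order $\alpha\in(1,2)$, and for some $\delta\in(0,1)$,
$$\sup_x\sum_i\frac{t\lambda_i}{1+t\lambda_i}\,\phi_i(x)^2\le Ct^{\delta}\qquad(t\ge1).\tag{2}$$

These are standard source and capacity conditions from kernel regression. They make $Q^*$ representable with finite weights. Bellman backups of other functions need not be representable.

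We let the learning rate depend on the budget $n$, and study the limit
$$n\to\infty,\qquad \tau=\eta n\to\infty,\qquad \eta\tau^\delta\to0.\tag{3}$$
The relevant scales are
$$t_l=\eta l,\qquad v_l=t_l^\delta/l,\qquad \rho_l=t_l^{-\alpha/2}+\sqrt{v_l}.$$
The choice $\tau\asymp n^{1/(\alpha+\delta)}$ satisfies (3) and gives the classical regression rate $\rho_n^2\asymp n^{-\alpha/(\alpha+\delta)}$ [3].

**Question: *What are the value error and the return of this agent after $n$ steps, and which policy does it learn?***

### 2.2 Related Works

Typical-case learning curves have been derived separately for policy evaluation [1] and for policy learning in a perceptron model [4]. For kernel policy evaluation there are minimax rates for least-squares TD [5] and upper bounds for online TD [6].

Classical convergence results for Q-learning with function approximation require the behavior policy to be close to the greedy policies [7, 8]. A target network with regularization gives convergence to a regularized solution [9], and softmax exploration gives boundedness [10]. Recent work obtains convergence to a kernel-smoothed fixed point [11], and error bounds for fitted Q-iteration without Bellman completeness [12] or with adaptive data [13]. Fast rates for the return under an action-gap condition appear in [14, 15]. We know of no earlier result that determines the leading constant of the value error or the return for online nonparametric Q-learning.

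Several of our ideas have precedents.

- Thrun and Schwartz [16] explained overestimation by postulating independent errors across actions; see also [17]. We derive the law of these errors and propagate it through learning.
- Ormoneit and Sen [18] found Gaussian limits and maximization bias for batch local averaging.
- That a transition density smooths away the noise in estimated targets is familiar from semiparametric estimation of dynamic choice models [19]. Bellman equations with random utilities come from the same field [20].
- Boundary integrals for excess risk are known in classification [21].
- Appendix E adapts the idea of the equivalent kernel [22].

## 3 Theoretical Results for Online Q-Learning

### 3.1 Computation of Learning Curves

The target network is $\bar Q_l=\sum_{j=1}^lw_{l,j}Q_j$, where $w_{l,j}=\beta_j\prod_{i=j+1}^l(1-\beta_i)$. Define
$$U=I-\eta K,\qquad W_{l,j}=\sum_{i=j}^lw_{l,i}U^{i-j},\qquad b_l=-UW_{l,1}Q^*,$$
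$$C_l(x,x')=\frac{\eta^2}{BT}\sum_{j=1}^l\int\sigma^2\,(W_{l,j}k_x)(W_{l,j}k_{x'})\,d\mu ,\tag{4}$$
with $b_0=-Q^*$ and $C_0=0$. Let $Y_l(s,\cdot)\in\mathbb R^{\mathcal A}$ be Gaussian with mean $b_l(s,\cdot)$ and covariance $C_l((s,\cdot),(s,\cdot))$. The *mean field* is the deterministic sequence given by $m_0=0$ and
$$m_l=(1-\beta_l)m_{l-1}+\beta_lf_{l-1},\qquad f_l=\gamma P\Big[\mathbb E\max_a\,(Q^*+m_l+Y_l)-V^*\Big].\tag{5}$$

**Proposition 3.1.** *Under Assumptions 1 and 2, in the limit (3), the quantities $\|m_n\|_\infty$, $\|b_n\|$ and $\sup_xC_n(x,x)^{1/2}$ are $O(\rho_n)$, and the following hold.*

*(a) The value error is*
$$\|\bar Q_n-Q^*\|^2=\|b_n+m_n\|^2+\int C_n(x,x)\,d\mu+o_P(\rho_n^2).\tag{6}$$

*(b) For deterministic measurable functions $\Phi_n(s,y)$ that are 1-Lipschitz in $y\in\mathbb R^{\mathcal A}$,*
$$\int\Big[\Phi_n\big(s,\bar Q_n(s,\cdot)\big)-\mathbb E\,\Phi_n\big(s,(Q^*+m_n+Y_n)(s,\cdot)\big)\Big]d\nu=o_P(\rho_n).$$

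*(c) If the optimal action is unique at $\nu$-almost every state, then $\|m_n\|=o(\rho_n)$.*

*Proof.* Appendices A–D give the full proof. An energy estimate first shows that the closed loop converges globally. The accumulated noise is then spread over many eigenfunctions, so it is Gaussian at each state and nearly independent at most pairs of states. The operator $P$ averages over states, and therefore replaces the noisy maximum by its expectation. Because $P$ is compact, the online function learns this expectation much faster than the target network moves. A contraction argument closes the estimate. ∎

*Remark 1.* The leading terms of (6) are deterministic, so single runs follow the curve even when $B=1$. No Gaussian ansatz is made for the features.

*Remark 2.* Apply the proposition with discount zero, reward $r+\gamma V^*(s')$ and fixed behavior $\pi_{Q^*}$. This shows that (6) with $m_n=0$ is the curve of a supervised learner that is given the ideal labels. By (c), in the absence of ties, bootstrapping, maximization and the changing data distribution together cost nothing at the scale $\rho_n^2$.

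### 3.2 Place Cell Features

The covariance (4) can be evaluated for translation-invariant features, a continuum version of the place cells in [1].

**Place cell model.** The state space is $\mathbb R^d/\mathbb Z^d$, and $\psi(x)\cdot\psi(x')=\mathbf 1\{a=a'\}\,k_0(s-s')$. The Fourier coefficients $\hat k(\omega)$ of $k_0$ are positive and asymptotic to a positive multiple of $|\omega|^{-d/\delta}$, as for Matérn kernels. Define $D$ by $\#\{\omega:\hat k(\omega)>\lambda\}\sim D\lambda^{-\delta}$. The measure $\mu$ has a Lebesgue density $\mu(s,a)$, and both this density and $\sigma^2$ are continuous and positive.

**Proposition 3.2.** *In this model (2) holds, and for $0<b\le2$ every function of Sobolev smoothness $bd/(2\delta)$ has order $b$. The covariance $C_l$ vanishes between different actions. As $t_l\to\infty$, it is $o(v_l)$ uniformly over pairs of states separated by at least a fixed positive distance, and uniformly in $x$,*
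$$\frac{C_l(x,x)}{v_l}\to\Theta(x)=\frac{I_cD}{BT}\,\sigma^2(x)\,\mu(x)^{\delta-1},\tag{7}$$
*where*
$$I_c=\delta\int_0^1\!\!\int_0^\infty W_u(y)^2y^{1-\delta}\,dy\,du,\qquad W_u(y)=\int_u^1cz^{c-1}e^{-(z-u)y}\,dz.$$

The proof is in Appendix E.

## 4 Learning Curves for the Return

Let $J(\pi)$ be the discounted return from the start distribution, and let $J^*$ be its optimum. Let $\nu^\pi=\sum_{i\ge0}\gamma^i\,\mathrm{law}(s_{i+1})$ be the discounted occupancy of $\pi$, where $s_1$ is the start state, and let $\nu^*$ be that of the optimal policy. Put $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and let $\operatorname{gap}(s)$ be the difference between the two largest entries of $Q^*(s,\cdot)$.

The return is decided on a shrinking set of states with small gap, which an $L^2$ result cannot resolve. We therefore need more regularity.

**Assumption 3.**

1. $\delta<1/2$, $\alpha<2-\delta$ and $\eta\tau^{2\delta}\to0$.
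2. $Q^*$ has order $\alpha+\delta$, and $p(\cdot,s')$ has some order $b>\delta$ uniformly in $s'$.
3. $\nu(\operatorname{gap}\le y)\le Cy$ for all $y>0$.
4. $\operatorname{Var}\big(Y_n(s,a)-Y_n(s,a')\big)\ge\rho_n^2/C$ for all $s$ and all $a\ne a'$.

**Proposition 4.1.** *Under Assumptions 1–3, in the limit (3), we have $J^*-J(\hat\pi_n)=\mathcal R_n+o_P(\rho_n^2)$ for random variables $\mathcal R_n$ with $\mathbb E\mathcal R_n^2=O(\rho_n^4)$ and*
$$\mathbb E\mathcal R_n=\int\mathbb E\,\Delta\Big(s,\arg\max_a(Q^*+Y_n)(s,a)\Big)\,d\nu^*+o(\rho_n^2).\tag{8}$$

For place cells this becomes a surface integral, and it holds for single runs.

**Proposition 4.2.** *Consider the place cell model with $d\ge2$ and two actions, under Assumption 1. Let $1+\delta<\alpha<2-\delta$ and $\tau\asymp n^{1/(\alpha+\delta)}$. Suppose that $Q^*$ has order greater than $\alpha+\delta$, that $p$ is as in Assumption 3, and that $\nu^*$ has a continuous Lebesgue density. Suppose that $\Gamma=Q^*(\cdot,1)-Q^*(\cdot,2)$ is $C^1$, with $\nabla\Gamma\ne0$ on $\{\Gamma=0\}$. Then, in probability,*
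$$\frac{n}{\tau^\delta}\big(J^*-J(\hat\pi_n)\big)\to\frac12\int_{\{\Gamma=0\}}\nu^*(s)\,\frac{\Theta(s,1)+\Theta(s,2)}{|\nabla\Gamma(s)|}\,d\mathcal H^{d-1}(s).\tag{9}$$

Both results are proved in Appendix F. Equations (7) and (9) separate the roles of the ingredients. The features enter through $\delta$ and $D$, and the environment's noise through $\sigma^2$. Exploration enters only through the limiting visitation density on the decision boundary, raised to the power $\delta-1$.

## 5 Overestimation and the Choice Among Optimal Policies

Suppose now that the set $\mathcal A^*(s)$ of optimal actions may have several elements on a set of positive measure. This happens with redundant controls or equally good routes. The function $Q^*$ then does not determine the policy.

Let $Z_a$ be independent standard normal variables, and define
$$\tilde\gamma=\frac{\gamma c}{c-(1-\delta)/2}<1.$$
By contraction, there is a unique bounded solution $M$ of
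$$M(x)=\tilde\gamma\int\mathbb E\max_{a\in\mathcal A^*(s')}\Big[M(s',a)+\sqrt{\Theta(s',a)}\,Z_a\Big]\,P(ds'|x).\tag{10}$$
Let $\pi^\infty(a|s')$ be the probability that $a$ attains the maximum in (10).

**Proposition 5.1.** *Consider the place cell model under Assumption 1. Let $\alpha\in(1,2)$ and $\tau\asymp n^{1/(\alpha+\delta)}$, and let $Q^*$ have order greater than $\alpha$. Then $m_n/\sqrt{v_n}\to M$ in $L^\infty$. For every measurable set $O$ of states and every action $a$, in probability,*
$$\frac{\|\bar Q_n-Q^*\|^2}{v_n}\to\int(\Theta+M^2)\,d\mu,\qquad \nu\{s\in O:\hat\pi_n(s)=a\}\to\int_O\pi^\infty(a|s)\,d\nu.$$
*Moreover $M\ge0$. For $\gamma>0$, $M$ vanishes almost everywhere if and only if $\int P(|\mathcal A^*(s')|\ge2\mid x)\,d\mu=0$.*

The proof is in Appendix G. In this regime, Q-learning has the supervised learning curve exactly when it does not encounter ties. If all actions are optimal and $\Theta$ is constant, then
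$$M=\frac{\tilde\gamma}{1-\tilde\gamma}\sqrt\Theta\;\mathbb E\max_aZ_a .$$
The effective discount $\tilde\gamma$ exceeds $\gamma$ because the target network remembers earlier and noisier estimates.

Equation (10) is the Bellman equation of an agent that may use only optimal actions, observes its own estimation noise, and collects that noise as reward. The policy $\pi^\infty$ gives that agent's action frequencies. Thus, among optimal actions, Q-learning favors those that lead to states where the tied actions are more numerous, noisier or less often sampled.

## 6 Discussion

We have proved a mean field theory for an RL loop that includes evaluation, policy improvement and data collection. The Gaussian object in this theory is the estimation error at a state, and the order parameter is the function $m_l$.

The results have limits. They are asymptotic, and the time at which they become accurate depends on the horizon and on the transition density. The features are fixed. Assumption 1 excludes deterministic dynamics on a continuous space, and we have not treated replay.

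The Lipschitz condition also excludes $\epsilon$-greedy behavior. With ties, such behavior would make the visitation density in (7) depend on $\pi^\infty$. We leave this self-consistent problem open.

# Appendix

## A Preliminaries

Constants $C$ depend on the fixed data, but not on $n$, $\eta$ or the step. We take $n$ large, so that $\eta$ is small. Functions are identified up to $\mu$-null sets. This is harmless because every sampled $x$ and $(s',a)$ has a conditional law that is absolutely continuous with respect to $\mu$. Set $\rho_0=\rho_1$ and $v_0=v_1$. An array $\varepsilon_l$, which may depend on $n$, is called $o(1)$ if
$$\lim_{t\to\infty}\limsup_{n\to\infty}\max_{l\le n,\ t_l\ge t}|\varepsilon_l|=0 .$$

**A norm in which the Bellman operator contracts.** Put $G(e)=\max_a(Q^*+e)-V^*$ and $F(e)=\gamma PG(e)$. Then $|G(e)-G(e')|\le|e-e'|_*$, and $\int|h|_*^2\,d\nu\le\|h\|^2/\pi_{\min}$. By Assumption 1, $P:L^2(\nu)\to L^2(\mu)$ is Hilbert–Schmidt, and $\|P|h|_*\|_\infty\le\kappa\|h\|$ for some $\kappa\ge1$. Define
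$$\|h\|_\diamond=\inf_g\big(\|g\|_\infty+\kappa\|h-g\|\big).$$
Then $\|h\|\le\|h\|_\diamond\le\min\{\|h\|_\infty,\kappa\|h\|\}$, and
$$\|P|h|_*\|_\infty\le\|h\|_\diamond,\qquad \|F(e)-F(e')\|_\infty\le\gamma\|e-e'\|_\diamond .\tag{A.1}$$

**The data distribution.** The density $\theta_f=d\mu_f/d\mu$ satisfies
$$\pi_{\min}^T\le\theta_f\le\pi_{\min}^{-T},\qquad|\theta_f(x)-1|\le C\big(|f-Q^*|_*(s)+\|f-Q^*\|\big).\tag{A.2}$$
The first bound holds for the likelihood ratio of entire episodes. For the second, couple the two episodes until their actions differ. They separate with probability at most $C\int|f-Q^*|_*\,d\nu$. Since $p$ is bounded, the $\nu$-densities of their states differ uniformly by at most $C\|f-Q^*\|$. Now multiply by $\pi_f/\pi_{Q^*}$.

**The weights.** We have $w_{l,l}\le c/l$ and $w_{l,j+1}/w_{l,j}=(j+c-1)/j$. As $c\ge2$, the ratio $w_{l,j}/j$ is nondecreasing in $j$. Hence
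$$w_{l,j}\le\frac cl,\qquad 0\le w_{l,j+1}-w_{l,j}\le\frac{c^2}{l^2},\qquad lw_{l,j}\to cu^{c-1}\ \text{ as } l\to\infty,\ \frac jl\to u>0.\tag{A.3}$$
It follows that $\|\eta KW_{l,j}\|\le c/l$ and $0\le W_{l,j}\le2c(I+t_lK)^{-1}$. Since $k_x=\sum_i\lambda_i\phi_i(x)\phi_i$, condition (2) gives, for $t_l\ge1$,
$$\|\eta W_{l,j}k_x\|^2\le Cv_l/l,\qquad|\eta (W_{l,j}k_x)(x')|\le Cv_l .\tag{A.4}$$
Therefore $\|b_l\|+\sup_xC_l(x,x)^{1/2}\le C\min\{1,\rho_l\}$. For $t_l<1$ this bound is immediate from (4).

For $j\le l$ we have $\rho_j\le(l/\max\{j,1\})^{\alpha/2}\rho_l$. By (A.3) and $\gamma c/(c-\alpha/2)<1$, there is $\gamma'<1$ such that, for large $l$,
$$\gamma\sum_jw_{l,j}\rho_{j-1}\le\gamma'\rho_l .\tag{A.5}$$
In an average $l^{-1}\sum_{j<l}\rho_j$, the indices $j\le\epsilon l$ contribute $O(\epsilon^{1-\alpha/2}\rho_l)$ for large $l$. Consequently
$$\frac1l\sum_{j<l}\varepsilon_j\rho_j=o(\rho_l)\quad\text{whenever $\varepsilon_j$ is bounded and }o(1).\tag{A.6}$$

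**Lemma A.1.** *Let $x_l\ge0$ be bounded, uniformly in $n$, on every range $t_l\le t$. Put $x_l^*=\max_{j<l}x_j/\rho_j$. Suppose that for $t_l\ge1$ and $l\le n$,*
$$x_l\le\gamma\sum_jw_{l,j}x_{j-1}+C'\rho_l+o(\rho_l)(1+x_l^*).$$
*Then $x_l\le C\rho_l$ for all $l\le n$ and all large $n$. If $C'=0$, then $x_l=o(\rho_l)$.*

*Proof.* By (A.5), when $n$ and $t_l$ are large, $x_l/\rho_l\le\frac{1+\gamma'}2x_l^*+C'+1$. Induction gives boundedness. If $C'=0$, let $\ell=\lim_t\limsup_n\max_{t_l\ge t}x_l/\rho_l$. Splitting the sum at $j=\epsilon l$ gives $\ell\le\gamma'\ell+C\epsilon^{1-\alpha/2}$ for every $\epsilon>0$. So $\ell=0$. ∎

By (5), $m_l=\sum_jw_{l,j}f_{j-1}$ and $\|f_j\|_\infty\le\gamma\|m_j\|_\infty+C\min\{1,\rho_j\}$. So $m_l$ is uniformly bounded, and the lemma gives $\|m_l\|_\infty\le C\rho_l$.

## B Global Convergence of the Closed Loop

Write $e_j=Q_j-Q^*$, $\bar e_j=\bar Q_j-Q^*$, $F_j=F(\bar e_j)$ and $\theta_j=\theta_{\bar Q_j}$. Let $\mathbb E_j$ denote expectation given the first $j$ steps. Put
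$$y_j^2=\|e_j\|^2+\|\bar e_j\|^2,\qquad h_j=\|e_j\|_\infty+\|\bar e_j\|_\infty,\qquad H_l=t_l^{\delta-1}+\eta t_l^\delta .$$
By (3), $H_l=o(1)$.

**Lemma B.1.** *For small $\eta$ and all $l$, $\mathbb Ey_l^2\le Ce^{Ct_l}$. If $t_l\ge1$, then*
$$\frac1l\sum_{j<l}\mathbb Ey_j^2\le C(t_l^{-1}+\eta),\qquad\frac1l\sum_{j<l}\mathbb Eh_j^2\le CH_l .$$

*Proof.* Let $\|f\|_\psi=\|K^{-1/2}f\|$. Then $\|f\|\le\|f\|_\psi$ and $\|k_x\|_\psi\le1$. Also $\|Q^*\|_\psi^2=\int_0^\infty\|(I+tK)^{-1}Q^*\|^2dt$ is finite, because $\alpha>1$.

The bracket in (1) equals $\xi+\gamma G(\bar e_{j-1})(s')-e_{j-1}(x)$. So $e_j=e_{j-1}+\eta u_j$, where
$$\mathbb E_{j-1}u_j=K[\theta_{j-1}(F_{j-1}-e_{j-1})],\qquad\mathbb E_{j-1}\|u_j\|_\psi^2\le C(1+y_{j-1}^2).\tag{B.1}$$
Since $\bar e_j$ is a convex combination of $e_0,\dots,e_j$, Gronwall's inequality gives $\mathbb E\|e_l\|^2_\psi\le Ce^{Ct_l}$, and hence the first claim. Also $\mathbb Ey_l^2\le C(1+\mathbb Ey_{l-1}^2)$.

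*Step 1: the online function tracks its target.* Fix $\epsilon>0$. Let $\Pi$ project onto finitely many $\phi_i$, and put $z_j=e_j-\Pi F_j$. Since $P$ is compact, we can make $\|(I-\Pi)P\|$ as small as we like. Write $z_j=(e_j-F_j)+(I-\Pi)F_j$ and $c_0=\pi_{\min}^T$. By (A.2), a suitable $\Pi$ gives
$$2\langle z_j,\theta_j(F_j-e_j)\rangle\le-c_0\|e_j-F_j\|^2+\tfrac\epsilon2y_j^2 .$$
So for small $\eta$, (B.1) gives
$$\mathbb E_{j-1}\|z_{j-1}+\eta u_j\|_\psi^2\le\|z_{j-1}\|_\psi^2-c_0\eta\|e_{j-1}-F_{j-1}\|^2+\epsilon\eta y_{j-1}^2+C\eta^2 .$$

The vector $z_j$ differs from $z_{j-1}+\eta u_j$ by $\Pi(F_j-F_{j-1})$. This has $\psi$-norm at most $C_\epsilon(y_j+y_{j-1})/j$, because $\beta_j\le c/j$. Apply
$$\|f+g\|_\psi^2\le(1+\chi_j)\|f\|_\psi^2+(1+\chi_j^{-1})\|g\|_\psi^2,\qquad \chi_j=\eta t_j^{-3/2}.$$
On the range $t_j\ge1$ we have $\sum_j\chi_j\le3$ and $(1+\chi_j^{-1})j^{-2}\le2\eta t_j^{-1/2}$. Thus, once $t_j$ exceeds a constant that depends on $\epsilon$, the energy $A_j=\mathbb E\|z_j\|_\psi^2$ satisfies
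$$A_j+c_0\eta\,\mathbb E\|e_{j-1}-F_{j-1}\|^2\le(1+\chi_j)A_{j-1}+3\epsilon\eta\,\mathbb E(y_j^2+y_{j-1}^2)+C\eta^2 .$$
Divide by the running product of the factors $1+\chi_j$, sum, and use the Gronwall bound for the earlier steps. With $S_l=\eta\sum_{j<l}\mathbb Ey_j^2$, we get
$$A_l+\eta\sum_{j<l}\mathbb E\|e_j-F_j\|^2\le C_\epsilon(1+\eta t_l)+C\epsilon S_l ,\tag{B.2}$$
where $C$ does not depend on $\epsilon$.

*Step 2: the target contracts.* Put $a_j=\|e_j\|_\diamond$ and $\bar a_j=\|\bar e_j\|_\diamond$. For $j\ge1$ we have $(j+c-1)\bar a_j\le(j-1)\bar a_{j-1}+ca_j$. Multiplying by $\bar a_j$ gives
$$(c-\tfrac12)\bar a_j^2+\tfrac12\big(j\bar a_j^2-(j-1)\bar a_{j-1}^2\big)\le ca_j\bar a_j .$$
Summing over $1\le j<l$ yields the Hardy inequality $\|\bar a\|_{\ell^2}\le\frac c{c-1/2}\|a\|_{\ell^2}$. By (A.1), $a_j\le\gamma\bar a_j+\kappa\|e_j-F_j\|$. Since $\gamma c/(c-\frac12)<1$,
$$S_l\le C+C\eta\sum_{j<l}\mathbb E\|e_j-F_j\|^2 .$$
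Choosing $\epsilon$ small in (B.2) gives $A_l+S_l\le C(1+\eta t_l)$. This proves the second claim.

*Step 3: the supremum norm.* For $t_l\ge1$ we have $\mathbb E\|\bar e_l\|^2\le cS_{l+1}/t_l\le C$. So $\mathbb E\|e_l\|_\psi^2\le C(1+\eta t_l)$ for all $l$, and by convexity the same holds for $\bar e_l$. By (2) and Cauchy–Schwarz,
$$\|f\|_\infty^2\le Ct^\delta\big(\|f\|^2+t^{-1}\|f\|_\psi^2\big).$$
Apply this to $e_j$ and $\bar e_j$ with $t=t_l$, and average over $j<l$. ∎

## C Gaussian Fluctuations

We use three standard results.

- A martingale started at zero, with increments bounded by $R$ and predictable variance at most $V$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2Ry))$ [23].
- A finite-dimensional martingale array converges in law to $\mathcal N(0,\Sigma)$ if its increments tend to zero uniformly and its predictable covariance converges in probability to the constant $\Sigma$ [24, Ch. 3].
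- Positive semidefinite matrices satisfy $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm HS}^2\le\operatorname{Tr}|\Sigma_1-\Sigma_2|$ [25]. This bounds the squared Wasserstein distance $\mathcal W_2^2$ between Gaussians with equal means and these covariances.

Let $\zeta_j=(BT)^{-1}\sum\xi\,k_x$, summed over the transitions of step $j$, and define
$$X_l=b_l+\sum_{j=1}^l\eta W_{l,j}\zeta_j .$$
The noises $\xi$ are bounded martingale differences within each episode. Hence
$$\mathbb E_{j-1}\zeta_j=0,\qquad\mathbb E_{j-1}[\zeta_j\otimes\zeta_j]=\frac1{BT}\int\sigma^2(x)\theta_{j-1}(x)\,k_x\otimes k_x\,d\mu(x).\tag{C.1}$$
In particular $\mathbb E\|X_l\|^2\le C\min\{1,\rho_l^2\}$.

**Lemma C.1.** *For $t_l\ge1$ the following hold.*

*(i) $\mathbb P\big(|X_l(x)-b_l(x)|>y\sqrt{v_l}\big)\le Ce^{-y/C}$.*

*(ii) Uniformly in $s$ and $s'$, the law of $(X_l(s,\cdot),X_l(s',\cdot))$ is within $o(\sqrt{v_l})$ in $\mathcal W_2$ of the Gaussian with mean $b_l$ and covariance $C_l$.*

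*(iii) Uniformly over deterministic $\Phi$ that are 1-Lipschitz in the second argument,*
$$\mathbb E\Big|\int\big[\Phi(s,X_l(s,\cdot))-\mathbb E\Phi(s,Y_l(s,\cdot))\big]d\nu\Big|^2=o(v_l).$$

*(iv) $\|m_n+X_n\|^2=\|m_n+b_n\|^2+\int C_n(x,x)\,d\mu+o_P(\rho_n^2)$.*

*Proof.* (i) By (A.4) and (C.1), the increments and the predictable variance at $x$ are both at most $Cv_l$. Since $v_l\le\eta\le1$, Freedman's inequality applies.

(ii) The predictable covariance at $(x,x')$ differs from $C_l(x,x')$ by at most $Cv_l\,l^{-1}\sum_{j<l}\|\theta_j-1\|_\infty$. By (A.2) and Lemma B.1, this has expectation at most $Cv_l\sqrt{H_l}=o(v_l)$.

Take any sequence of $(n,l,s,s')$ with $t_l\to\infty$. Pass to a subsequence along which the restriction of $C_l/v_l$ to the two states converges. After division by $\sqrt{v_l}$ the increments tend to zero, so the central limit theorem applies. By (i), second moments converge too, which gives convergence in $\mathcal W_2$.

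(iii) As an operator, $C_l$ has norm at most $C/l$ and trace at most $Cv_l$. Hence
$$\iint|C_l|\,d\mu\,d\mu\le\|C_l\|_{\rm HS}\le C\sqrt{v_l/l}=Cv_l\,t_l^{-\delta/2}.$$
Combine this with (ii) and the Powers–Størmer inequality. On average over $\nu\otimes\nu$, the pair in (ii) is within $o(\sqrt{v_l})$ of an independent pair $(Y_l(s,\cdot),Y_l(s',\cdot))$.

Expand the square in (iii) as a double integral. Each factor is Lipschitz and has root mean square $O(\sqrt{v_l})$. For the independent pair, the product of the two factors has mean zero. So the double integral is $o(v_l)$.

(iv) Let $\iota_j=\eta W_{n,j}\zeta_j$ and $L_j=m_n+b_n+\sum_{i\le j}\iota_i$. Then
$$\|L_n\|^2=\|L_0\|^2+2\sum_j\langle L_{j-1},\iota_j\rangle+\sum_j\|\iota_j\|^2.$$
The conditional covariance of $\iota_j$ has norm at most $C/n^2$. So the middle sum has variance at most $C\rho_n^2/n$, which is $o(\rho_n^4)$ because $n\rho_n^2\ge\tau^\delta$. Since $\|\iota_j\|^2\le Cv_n/n$, the last sum is within $O_P(v_n/\sqrt n)$ of its predictable part. As in (ii), that part equals $\int C_n(x,x)\,d\mu+o_P(v_n)$. ∎

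## D Derivation of Learning Curves

The change in the data distribution produces the drift $D_j=(\theta_j-1)(F_j-e_j)$. By (B.1),
$$e_j=Ue_{j-1}+\eta K(F_{j-1}+D_{j-1})+\eta\zeta_j+\eta\zeta_j' .$$
Here $\zeta_j'$ is the conditionally centered batch average of $[\gamma G(\bar e_{j-1})(s')-e_{j-1}(x)]k_x$. Solve this recursion and average with the weights $w_{l,j}$. The remainder $q_l=\bar e_l-X_l-m_l$ satisfies $q_0=0$ and
$$q_l=\underbrace{\sum_jw_{l,j}(F_{j-1}-f_{j-1})}_{\rm I}+\underbrace{\sum_j(\eta KW_{l,j}-w_{l,j})F_{j-1}}_{\rm II}+\underbrace{\sum_j\eta KW_{l,j}D_{j-1}}_{\rm III}+\underbrace{\sum_j\eta W_{l,j}\zeta_j'}_{\rm IV}.\tag{D.1}$$

**A good event.** Continue the algorithm to step $2n$. Summing over the $i$ with $1\le\eta2^i\le2\tau$, define
$$\Lambda=\sum_iH_{2^i}^{-1/2}\,2^{-i}\sum_{j<2^i}h_j^2 .$$
By Lemma B.1 and (3), $\mathbb E\Lambda\le C\sum_iH_{2^i}^{1/2}\le C$. Fix $L\ge1$ and let $\Omega=\{\Lambda\le L\}$, so that $\mathbb P(\Omega^c)\le C/L$. Constants in the estimates below may depend on $L$. Write
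$$[\![h]\!]=\big(\mathbb E\,\mathbf 1_\Omega\|h\|_\diamond^2\big)^{1/2},\qquad x_l=[\![q_l]\!].$$
By Lemma B.1, $x_l$ is bounded on bounded ranges of $t_l$. For $j<l$ we have $[\![\bar e_j]\!]\le C(1+x_l^*)\rho_j$.

**Term I.** By (A.1), $[\![F_j-F(X_j+m_j)]\!]\le\gamma x_j$. For each fixed $x$, apply Lemma C.1(iii) to a constant multiple of
$$\Phi(s,y)=p(x,s)\max_a\big((Q^*+m_j)(s,a)+y_a\big),$$
and then integrate over $x$. This gives $[\![F(X_j+m_j)-f_j]\!]=o(\rho_j)$. The same quantity is $O(\rho_j)$ for every $j$. By (A.6),
$$[\![{\rm I}]\!]\le\gamma\sum_jw_{l,j}x_{j-1}+o(\rho_l).$$

**Term II.** Summation by parts gives
$$\eta KW_{l,j}-w_{l,j}=\sum_{i=j+1}^l(w_{l,i}-w_{l,i-1})U^{i-j}-w_{l,l}U^{l+1-j}.$$
We have $\|U^iP\|\le\varpi(t_i)$, where $\varpi(t)=\|e^{-tK}P\|$. This function tends to zero because $P$ is compact and $K$ is injective. By (A.3),
$$\|(\eta KW_{l,j}-w_{l,j})P\|\le\frac Cl\Big[\frac1l\sum_{i\le l}\varpi(t_i)+\varpi(t_{l+1-j})\Big].\tag{D.2}$$
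The bracket is bounded, and for each $\epsilon>0$ it is $o(1)$ uniformly over $j\le(1-\epsilon)l$. Since $F_j=\gamma PG(\bar e_j)$, we obtain $[\![{\rm II}]\!]=o(\rho_l)(1+x_l^*)$.

**Term III.** By (A.2), $\|D_j\|\le C\min\{y_j,\ h_j\|\bar e_j\|\}$. Recall that $\|\eta KW_{l,j}\|\le c/l$. The indices with $t_j<1$ therefore contribute at most $C/t_l=o(\rho_l)$.

Cover the other indices by blocks $2^{i-1}\le j<2^i$. On $\Omega$, the sum of $h_j^2$ over a block is at most $L2^iH_{2^i}^{1/2}$. Cauchy–Schwarz within each block gives
$$[\![{\rm III}]\!]\le\frac C{t_l}+C(1+x_l^*)\rho_l\sum_{1/\eta\le2^i<2l}\Big(\frac{2^i}l\Big)^{1-\alpha/2}H_{2^i}^{1/4}=o(\rho_l)(1+x_l^*).$$

**Term IV.** Orthogonality of martingale increments, (A.4) and Lemma B.1 give
$$\mathbb E\|{\rm IV}\|^2\le\frac{Cv_l}l\sum_{j<l}\mathbb Ey_j^2=o(\rho_l^2).$$

**Proof of Proposition 3.1(a, b).** The four estimates verify the hypothesis of Lemma A.1 with $C'=0$. So $x_l=O(\rho_l)$ uniformly, and $x_l=o(\rho_l)$. Since $L$ is arbitrary,
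$$\|\bar e_n-X_n-m_n\|=o_P(\rho_n).$$
Part (a) now follows from Lemma C.1(iv), and part (b) from Lemma C.1(iii). ∎

**Proof of Proposition 3.1(c).** Let $\pi^*(s)$ be the optimal action. Then
$$0\le G(Y_l)(s)-Y_l(s,\pi^*(s))\le2|Y_l|_*\,\mathbf 1\{\operatorname{gap}\le2|Y_l|_*\}.$$
Under $\nu\otimes\mathbb P$, the indicator has mean at most $\nu(\operatorname{gap}\le y)+C\rho_l^2/y^2$ for every $y>0$. So its mean is $o(1)$. By Cauchy–Schwarz, the right side has mean $o(\rho_l)$.

Next, $b_l/\rho_l$ is bounded in $L^2(\mu)$, and each coordinate satisfies $|\langle b_l,\phi_i\rangle|\le C/(\lambda_it_l)=o(\rho_l)$. Compactness of $P$ gives $\|P[b_l(\cdot,\pi^*(\cdot))]\|=o(\rho_l)$. Together with (A.1), these bounds show that $\|f_l\|_\diamond\le\gamma\|m_l\|_\diamond+o(\rho_l)$. Apply (A.6) and Lemma A.1. ∎

## E Place Cell Features

We prove Proposition 3.2. Different actions decouple, so fix one action. Let $K_0$ be convolution with $k_0$, so that $Kf=K_0(\mu f)$.

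**The two conditions.** The sum in (2) equals $\sup_ff(x)^2/(\|f\|^2+t^{-1}\|f\|_\psi^2)$. It changes by a bounded factor when $\mu$ is replaced by Lebesgue measure, for which (2) follows from the Fourier series. For the order of $f$, use $\|(I+tK)^{-1}f\|\le\|f-Kh\|+\|h\|/t$, with $Kh$ equal to the part of $f$ on the frequencies where $\hat k>1/t$.

**Freezing the density.** Let $\mathcal X$ be the space of continuous functions $W$ on $[0,\infty)$ with $(1+y)^{1-\delta/4}W(y)\to0$ at infinity, normed by the supremum of the absolute value of this product. For $W\in\mathcal X$ and $x=(s,a)$, put
$$g=tW(tK)k_x,\qquad g^\circ=tW\big(t\mu(x)K_0\big)k_x .$$
Both have norm at most $C\|W\|_{\mathcal X}t^{\delta/2}$. Indeed, take $\|W\|_{\mathcal X}=1$. By (2), the eigenvalues with $t\lambda\le1$ contribute $Ct^\delta$ to the squared norm, and those with $2^i<t\lambda\le2^{i+1}$ contribute $C(t/2^i)^\delta2^{i\delta/2}$.

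We claim that, uniformly in $x$ as $t\to\infty$,

1. the norm of $g^\circ$ outside a ball of fixed radius around $s$ is $o(t^{\delta/2})$;
2. $\|g-g^\circ\|=o(t^{\delta/2})$.

First let $W(y)=1/(z+y)$ with $z>0$. Centered at $s$, the function $g^\circ$ has Fourier coefficients $t\hat k/(z+t\mu(x)\hat k)$. These are bounded, and the ratio of neighboring coefficients tends to one as $|\omega|\to\infty$, uniformly in $t$. So their differences in each coordinate direction have squared sum $o(t^\delta)$. By Parseval, multiplying $g^\circ(s')$ by $e^{2\pi \mathrm i(s'_k-s_k)}-1$ gives a function of norm $o(t^{\delta/2})$, for each coordinate $k$. This proves claim 1.

The resolvent identity gives
$$g-g^\circ=(z+tK)^{-1}tK\big[(\mu(x)/\mu-1)g^\circ\big].$$
The operator in front is a contraction, so claim 2 follows from claim 1 and continuity of $\mu$.

The functions $1/(z+y)$ span a dense subspace of $\mathcal X$, because a measure that annihilates them has zero Stieltjes transform. The uniform bound then extends both claims to all of $\mathcal X$.

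**The variance.** By the two claims, Parseval and the definition of $D$,
$$\int\sigma^2g^2d\mu=\frac{\sigma^2(x)}{\mu(x)}\sum_\omega\big[yW(y)\big]^2_{y=t\mu(x)\hat k(\omega)}+o(t^\delta)=\sigma^2(x)\mu(x)^{\delta-1}Dt^\delta\,\delta\!\int_0^\infty W^2y^{1-\delta}dy+o(t^\delta).$$
Regard $W_{l,j}$ as a function of $y=t_l\lambda\in[0,t_l]$. By (A.3), it converges locally uniformly to $W_u$ as $j/l\to u$. Both functions are at most $C/(1+y)$, so the convergence also holds in the weighted supremum norm on that interval. Averaging over $j$ in (4) gives (7). Claims 1 and 2, with Cauchy–Schwarz, give the decay of covariances between separated states. ∎

## F Learning Curves for the Return

### F.1 Pointwise Control of the Error

Let $f$ have order $b$. Its projection onto the eigenvalues in $(\lambda/2,\lambda]$ has norm at most $C\lambda^{b/2}$. By (2), the corresponding $\phi_i(x)^2$ sum to at most $C\lambda^{-\delta}$. So for any bounded function $W$,
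$$\|W(K)f\|_\infty\le C\sum_{\lambda=1,\frac12,\frac14,\dots}\lambda^{(b-\delta)/2}\sup_{(\lambda/2,\lambda]}|W|.\tag{F.1}$$
Under Assumption 3 this has three consequences. First, $\|b_n\|_\infty\le C\tau^{-\alpha/2}$. Second, the norm of $U^iP:L^2(\nu)\to L^\infty$ is bounded, and tends to zero as $t_i\to\infty$. Third, the norm of $(I-\Pi)P:L^2(\nu)\to L^\infty$ tends to zero as the finite spectral projection $\Pi$ increases to $I$.

Consider (D.1) at $l=n$. The function $m_n+{\rm I}$ equals $\gamma Pg$, where $g=\sum_jw_{n,j}G(\bar e_{j-1})$ has norm $O_P(\rho_n)$ in $L^2(\nu)$. By Appendix D and Proposition 3.1(c), $\|\gamma Pg\|=o_P(\rho_n)$. Split $\gamma Pg$ using $\Pi$ and $I-\Pi$, and note that $\|\Pi h\|_\infty\le C_\Pi\|h\|$. This gives $\|m_n+{\rm I}\|_\infty=o_P(\rho_n)$.

Estimate (D.2) now holds for operators into $L^\infty$, with a different bounded function $\varpi$ that tends to zero. So $\|{\rm II}\|_\infty=o_P(\rho_n)$.

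By (A.4), $\|\eta KW_{n,j}h\|_\infty\le C\tau^{\delta/2}\|h\|/n$. Apply Cauchy–Schwarz on each dyadic block, using Lemma B.1 and $[\![\bar e_j]\!]\le C\rho_j$. We get
$$\mathbb E\,\mathbf 1_\Omega\|{\rm III}\|_\infty\le C\tau^{\delta/2-1}+C\rho_n\sum_{1/\eta\le2^i<2n}\Big(\frac{2^i}n\Big)^{1-(\alpha+\delta)/2}\big(t_{2^i}^\delta H_{2^i}\big)^{1/2}.$$
This is $o(\rho_n)$ by item 1 of Assumption 3.

Finally, let $N_n$ denote term IV. By (A.4) and Lemma B.1, $\mathbb EN_n(x)^2\le Cv_nH_n$. We conclude that
$$\|\bar e_n-X_n-N_n\|_\infty=o_P(\rho_n),\qquad \sup_x\mathbb EN_n(x)^2\le C\rho_n^2H_n,\qquad H_n=o(\tau^{-\delta}).\tag{F.2}$$

### F.2 Proof of Proposition 4.1

Write $\rho=\rho_n$. Let $\tilde\pi$ be greedy for $Q^*+X_n$, and define
$$\mathcal R_n=\int\Delta(s,\tilde\pi(s))\,d\nu^*.$$
Choose events $\Omega_n$, with probability tending to one, on which the first quantity in (F.2) is at most a deterministic $o(\rho)$. Fix an action $a$ and a large number $A$.

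*States with $\Delta(s,a)>A\rho$.* Action $a$ can be chosen only if some error at $s$ is at least $\Delta(s,a)/2$. For the error $X_n$ or $Y_n$, this has probability at most $Ce^{-\Delta/(C\rho)}$, by Lemma C.1(i) and $\|b_n\|_\infty\le C\rho$. For $\bar e_n$ on $\Omega_n$, Chebyshev's inequality adds a term $C\rho^2H_n/\Delta^2$.

Sum over dyadic ranges of $\Delta$, using $\nu(0<\Delta(\cdot,a)\le y)\le Cy$. These states contribute at most
$$C\rho^2\big(e^{-A/C}+H_n\log(1/\rho)\big)$$
to the expected $\nu$-integrated loss of each of the three greedy policies. Since $\log(1/\rho)\le\log\tau$, the second term is $o(\rho^2)$. The same tail bound and Minkowski's inequality give $\mathbb E\mathcal R_n^2\le C\rho^4$.

*States with $0<\Delta(s,a)\le A\rho$.* The integral of $\Delta$ over these states is at most $CA^2\rho^2$. By item 4 of Assumption 3, two entries of $(Q^*+Y_n)(s,\cdot)$ lie within $\epsilon\rho$ of each other with probability at most $C\epsilon$. Lemma C.1(ii) and (F.2) then give, uniformly in $s$,
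$$\mathbb P\big(\Omega_n,\ \hat\pi_n(s)\ne\tilde\pi(s)\big)\to0,\qquad\mathbb P(\tilde\pi(s)=a)-\mathbb P\big(\arg\max(Q^*+Y_n)(s,\cdot)=a\big)\to0 .$$

Every $\nu^\pi$ has a $\nu$-density bounded by $T+\|p\|_\infty/(1-\gamma)$. Letting $n\to\infty$ and then $A\to\infty$ therefore proves (8). It also shows that
$$\int\Delta(s,\hat\pi_n(s))\,d\nu^*=\mathcal R_n+o_P(\rho^2),\qquad\int\Delta(s,\hat\pi_n(s))\,d\nu=O_P(\rho^2).$$

Telescoping the Bellman equation gives $J^*-J(\pi)=\int\Delta(s,\pi(s))\,d\nu^\pi$. By the coupling used for (A.2), the $\nu$-densities of $\nu^{\hat\pi_n}$ and $\nu^*$ differ uniformly by at most $C\nu(\hat\pi_n\ne\pi^*)$. This is at most $C\nu(\operatorname{gap}\le2|\bar e_n|_*)=o_P(1)$. So replacing $\nu^{\hat\pi_n}$ by $\nu^*$ costs $o_P(\rho^2)$. ∎

### F.3 Proof of Proposition 4.2

Here $\rho_n^2\asymp v_n$ and $\eta\tau^{2\delta}\asymp\tau^{1+\delta-\alpha}\to0$. The range of $\alpha$ forces $\delta<1/2$. The condition on $\Gamma$ gives item 3 of Assumption 3, and Proposition 3.2 gives item 4. By (F.1), $\|b_n\|_\infty=o(\rho_n)$.

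Up to $o(v_n)$, the integral in (8) is therefore
$$\int\nu^*(s)\,|\Gamma(s)|\;\mathbb P\Big(Z_1\sqrt{v_n\big(\Theta(s,1)+\Theta(s,2)\big)}>|\Gamma(s)|\Big)\,ds .$$
For $v>0$ we have $\int_{\mathbb R}|y|\,\mathbb P(Z_1\sqrt v>|y|)\,dy=v/2$. By the coarea formula, $\mathbb E\mathcal R_n/v_n$ tends to the right side of (9).

It remains to prove concentration. By F.2, it suffices to treat the part of $\mathcal R_n$ that comes from the layer $|\Gamma|\le A\rho_n$. For states at distance at least $\epsilon$, the choices of $\tilde\pi$ are asymptotically independent, by Lemma C.1(ii) and Proposition 3.2. The pairs in the layer at distance less than $\epsilon$ have measure at most $C_A\rho_n^2\epsilon^{d-1}$. So the variance of this part is at most $C_A\rho_n^4(\epsilon^{d-1}+o(1))$. Since $d\ge2$, letting $\epsilon\to0$ completes the proof. ∎

## G Tied Actions

We prove Proposition 5.1. The hypotheses give $\|b_l\|=o(\rho_l)$ and $\rho_n^2\asymp v_n$. Put
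$$g(s)=\mathbb E\max_{a\in\mathcal A^*(s)}\big[M(s,a)+\sqrt{\Theta(s,a)}\,Z_a\big].$$
As $\epsilon\downarrow0$, the functions $\epsilon^{-1}\,\mathbb E\,G\big(\epsilon(M+\sqrt\Theta Z)\big)$ converge to $g$ pointwise and boundedly, and hence in $L^1(\nu)$. By Proposition 3.2, $Y_l(s,a)$ can be realized as $b_l(s,a)+\sqrt{v_l}\,\big(\sqrt{\Theta(s,a)}+o(1)\big)Z_a$.

Let $x_l=\|m_l-\sqrt{v_l}M\|_\infty$, which is $O(\rho_l)$ and bounded on bounded ranges of $t_l$. Since $p$ is bounded, the two facts above give
$$\|f_l-\gamma\sqrt{v_l}\,Pg\|_\infty\le\gamma x_l+o(\rho_l).$$
We have $\sqrt{v_j/v_l}=(j/l)^{-(1-\delta)/2}$ for $j\ge1$. So (A.3) gives
$$\gamma\sum_jw_{l,j}\sqrt{v_{j-1}}=(\tilde\gamma+o(1))\sqrt{v_l}.$$
Using $M=\tilde\gamma Pg$ and (A.6), we obtain $x_l\le\gamma\sum_jw_{l,j}x_{j-1}+o(\rho_l)$. Lemma A.1 gives $m_n/\sqrt{v_n}\to M$. The limit of the value error then follows from (6) and (7).

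For the policy, consider the margin $y_a-\max_{a'\ne a}y_{a'}$ of a vector $y\in\mathbb R^{\mathcal A}$. Bound the indicator that $a$ is greedy from above and below by piecewise linear functions of this margin, which pass from 0 to 1 over an interval of length $\epsilon\sqrt{v_n}$. Multiply them by $\mathbf 1_O(s)$. Their Lipschitz constants are $O(1/(\epsilon\rho_n))$, so Proposition 3.1(b) evaluates their integrals up to $o_P(1)$.

At each fixed $s$, a suboptimal action maximizes $Q^*+m_n+Y_n$ with probability tending to zero. On $\mathcal A^*(s)$, the vector $(m_n+Y_n)/\sqrt{v_n}$ approaches $M+\sqrt\Theta Z$, with an error that vanishes in $\nu\otimes\mathbb P$-measure. This limit has a density, so its maximizer is almost surely unique. Letting $n\to\infty$ and then $\epsilon\to0$ gives the stated action frequencies.

Finally, the right side of (10) is monotone in $M$ and maps nonnegative functions to nonnegative functions. Iterating from zero gives
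$$M\ge\tilde\gamma P\Big[\mathbb E\max_{a\in\mathcal A^*}\sqrt{\Theta(\cdot,a)}\,Z_a\Big]\ge0 .$$
The expected maximum is positive exactly when $|\mathcal A^*|\ge2$. So for $\gamma>0$, $M$ is nonzero if tied states are reached with positive probability. If they are not, then $M=\tilde\gamma P[M(\cdot,\pi^*(\cdot))]$ almost everywhere, and contraction forces $M=0$. ∎
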